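# Random Search with Momentum at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-point random search moves along a random direction according to the sign of a minibatch function difference. Its known guarantee needs batches of order $\sigma^2/\varepsilon^2$, and Chayti et al. (2025) argued that Heavy-Ball momentum on the differences cannot lift this requirement. We prove that their recursion, unchanged, reaches an $\varepsilon$-stationary point with any batch size $b$, including $b=1$. The old differences act as a self-scaling dither that removes the bias of the sign. In high dimension the method takes $\Theta\big(d\varepsilon^{-2}(1+\sigma^2/(b\varepsilon^2))^2\big)$ iterations in the worst case, and no rule for turning the differences into signs does better with a constant step size.

## 1 Introduction

Random search minimizes a function by evaluating it at a few random trial points and moving to the best one. For a stochastic objective $f=\mathbb E f_\xi$, Chayti et al. (2025) compare the two points $x\pm\eta s$ on a common minibatch. With smooth components and gradient variance $\sigma^2$, this finds an $\varepsilon$-stationary point in $O(d\sigma^2/\varepsilon^4)$ evaluations, provided each minibatch has order $\sigma^2/\varepsilon^2$ samples.

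To shrink the batch, they consider taking the sign of the scalar Heavy-Ball average
$$M_t=(1-\beta)M_{t-1}+\beta\big(f_{\xi_t}(x_t+\eta s_t)-f_{\xi_t}(x_t-\eta s_t)\big).$$
They bound its error as an estimate of the current true difference, find the bound best at $\beta=1$, and conclude that large batches remain necessary. The conclusion is plausible: $M_{t-1}$ was measured along directions independent of $s_t$, so it says nothing about which way to move.

However, the algorithm does not need each sign to be right. It needs the average step to point downhill. We therefore ask: **where does this recursion move on average, and how does it compare with the best possible use of the same differences?**

At a fixed point, its mean step follows a softly trimmed mean of the sample gradients, with exactly a fraction $\beta$ of the probability mass removed. This gives convergence at every batch size, at a rate that is optimal in high dimension.

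## 2 Related Work

**Stochastic random search.** The three-point method of Bergou et al. (2020) was extended to minibatches by Boucherouite et al. (2024). Their guarantee and that of Chayti et al. (2025) both use batches that grow as $\varepsilon\to0$. Chen et al. (2026) show that exact single-sample comparisons need not identify the gradient direction, and obtain $O(d^2/\varepsilon^6)$ comparisons when the oracle supplies a smooth random response. Our method, like the recursion above, reads numerical differences.

**Dithering.** Adding noise before a sign is a known way to reduce its bias in first-order methods (Chen et al., 2020; Chzhen and Schechtman, 2023; Yu et al., 2026). There the noise is injected by design. Here nothing is injected. The dither is generated by the trajectory, is correlated with it, and has an unknown law.

**Vector momentum.** Momentum removes large batches from normalized SGD by tracking the gradient (Cutkosky and Mehta, 2020). Zeroth-order methods with momentum store a gradient estimate for the same purpose (Petrov et al., 2025; El Bakkali et al., 2026). A scalar average over unrelated directions tracks no gradient, so these analyses do not apply to it. RSGF (Ghadimi and Lan, 2013) works with single samples by scaling the step with the observed difference, and hence does not move to a trial point.

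**Contributions.**

- **Convergence at every batch size.** Scalar Heavy Ball reaches an $\varepsilon$-stationary point assuming only smooth components and bounded gradient variance (Theorem 4.2). Without momentum, small-batch random search can fail forever.
- **A matching lower bound.** In high dimension, Heavy Ball is optimal up to constants among all constant-step rules that see the current direction only through its function difference, whatever their memory (Theorem 5.1).
- **A separation.** Rules that also read the direction can attain $O(d\sigma^2/\varepsilon^4)$ evaluations with $b=1$ (Proposition 5.2).

## 3 Algorithmic Framework

We minimize $f=\mathbb E f_\xi$ over $\mathbb R^d$, with $f(x_0)-\inf f\le F_0$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 Smoothness and noise assumptions

**Assumption 1 (Sample smoothness).** Every $\nabla f_\xi$ is $L$-Lipschitz.

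**Assumption 2 (Bounded gradient variance).** For all $x$, $\mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.

Throughout, $\varepsilon^2\le LF_0/5$. We define the relative batch size and the hitting time by
$$\alpha=\min\{1,\,b\varepsilon^2/\sigma^2\},\qquad \tau=\inf\{t:\|\nabla f(x_t)\|\le\varepsilon\}.$$

### 3.2 Algorithm

At iteration $t$, independently draw $s_t\sim N(0,I_d)$ and $b$ samples, and let $\hat f_t$ be the average of the sampled functions. Normalizing $s_t$ to unit mean square would only rescale $\eta$. Set
$$D_t=\frac{\hat f_t(x_t+\eta s_t)-\hat f_t(x_t-\eta s_t)}{2\eta},\qquad x_{t+1}=x_t-\eta\theta_ts_t,\qquad\theta_t\in\{\pm1\}.\tag{1}$$
Each iteration makes $2b$ calls. Let $\mathcal F_t$ be the history before these draws, including any internal random seed.

> **Algorithm 1 (Heavy-Ball random search).** Let $\rho=1-\beta$ and $m_{-1}=0$. Run (1) with
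> $$m_t=\rho\,m_{t-1}+D_t,\qquad\theta_t=\operatorname{sign}(m_t),\qquad\operatorname{sign}(0)=1.$$

Since $M_t=2\eta\beta m_t$, this is the recursion of Chayti et al. The case $\beta=1$ is their method without momentum.

### 3.3 A trimming identity

Suppose the iterate were held fixed. The minibatch gradients would then be i.i.d., and the momentum would be the current difference $X_0$ plus an independent variable $Z$.

**Lemma 3.1 (Momentum trims a fraction $\beta$).** Let $g_0,g_1,\dots$ be i.i.d. with mean $\bar g\ne0$ and $\mathbb E\|g_0-\bar g\|^2\le\nu^2$. Put $G=\|\bar g\|$, and assume $0<\beta\le1/16$ and $\nu\sqrt\beta\le G/4$. For independent standard Gaussian vectors $\tilde s_k$, set
$$X_k=\langle g_k,\tilde s_k\rangle,\qquad Z=\sum_{k\ge1}\rho^kX_k.$$
Then $Z$ has a density with finite maximum $h$, and there is $w:\mathbb R^d\to(0,1]$ such that
$$\mathbb E[\operatorname{sign}(X_0+Z)\,\tilde s_0]=2h\,\mathbb E[w(g_0)g_0],\qquad\mathbb E\,w(g_0)=1-\beta.\tag{2}$$
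Moreover,
$$\mathbb E[\operatorname{sign}(X_0+Z)\langle\bar g,\tilde s_0\rangle]\ge hG^2,\quad hG\ge\beta,\quad\mathbb E|Z|\le G/\beta,\quad\mathbb P(|Z|\le|X_0|)\le2\sqrt\beta.\tag{3}$$

By the last inequality, for small $\beta$ almost every sign is decided by stale information. By (2), the mean step is nevertheless parallel to a vector within $\nu\sqrt\beta$ of $(1-\beta)\bar g$. A bound on the absolute estimation error cannot detect this cancellation.

## 4 Heavy Ball with Small Batches

Skewed noise is known to mislead sign methods (Bernstein et al., 2019). The same happens here.

**Proposition 4.1 (No momentum).** If $b\le\sigma^2/(72\varepsilon^2)$, there is a problem with convex components satisfying Assumptions 1 and 2 on which Algorithm 1 with $\beta=1$ has $\mathbb P(\tau=\infty)>0$ for every $\eta>0$.

A small $\beta$ removes this failure.

**Theorem 4.2 (Every batch size).** There is an absolute constant $c_0>0$ with the following property. Under Assumptions 1 and 2, let $b\ge1$ and
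$$0<\beta\le\frac{\alpha}{16},\qquad\bar d=d+\frac{\log^{3/2}(1/\beta)}{\sqrt\beta},\qquad0<\eta\le\frac{c_0\beta\varepsilon}{L\bar d}.$$
Then Algorithm 1 satisfies
$$\mathbb E\tau\le\frac{16F_0}{\eta\beta\varepsilon}.$$

**Total complexity.** The largest admissible parameters give
$$\mathbb E\tau=O\!\left(\frac{LF_0}{\alpha^2\varepsilon^2}\Big(d+\frac{\log^{3/2}(16/\alpha)}{\sqrt\alpha}\Big)\right).\tag{4}$$
For $b\le\sigma^2/\varepsilon^2$ and large $d$, the expected number of calls is $O\big(dLF_0\sigma^4/(b\varepsilon^6)\big)$.

**Returning a point.** The time $\tau$ is not observed. Appendix B.3 gives a stopping test that returns a $30\varepsilon$-stationary iterate with probability at least $2/3$, at the cost of a logarithmic factor in calls.

## 5 On the Limits of Function Differences

### 5.1 Lower bound

Call a choice of signs in (1) a *difference rule* if $\theta_t$ is a measurable function of $\mathcal F_t$, the current samples and $D_t$. Such a rule may know the problem and remember all past directions. The only restriction is that it sees the current direction through $D_t$ alone. Examples are Heavy Ball, the STORM-type recursion of Chayti et al., injected dither, and any nonlinear filter of the differences.

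**Theorem 5.1 (All difference rules).** Fix $d,b,L,F_0,\sigma,\varepsilon$. The problems below have convex components and satisfy Assumptions 1 and 2.

(a) For every constant step size $\eta>0$, there is a problem on which every difference rule has, with probability at least $1/2$,
$$\tau\ge c\min\Big\{\frac{dLF_0}{\alpha^2\varepsilon^2},\ e^{c\sqrt d}\Big\}.$$

(b) There is a problem on which every difference rule, with any $\mathcal F_t$-measurable step sizes $\eta_t>0$, has $\tau\ge c\min\{d/\alpha^2,e^{c\sqrt d}\}$ with probability at least $1/2$.

In the hard problems, only an $O(\alpha)$ fraction of the batches point toward the solution. A quadratic with two distinct positive curvatures forces $\eta=O(\alpha\varepsilon/(Ld))$, because contracting the accumulated noise also contracts the progress. A long ramp then limits the mean speed to $O(\alpha\eta)$. Each effect costs one factor of $\alpha$.

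### 5.2 Reading the direction

The restriction in Theorem 5.1 is essential. The next result adapts the argument of Cutkosky and Mehta (2020).

**Proposition 5.2 (Vector momentum).** Under Assumptions 1 and 2, run (1) with
$$\theta_t=\operatorname{sign}\langle a_t,s_t\rangle,\qquad a_{t+1}=(1-\gamma)a_t+\gamma D_ts_t,\qquad a_0=0,$$
where $\gamma=c_1\alpha/d$ and $\eta=c_1\gamma\varepsilon/L$ for a small absolute constant $c_1$. Then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\varepsilon$ whenever $T\ge CdLF_0/(\alpha\varepsilon^2)$.

### 5.3 Significance of the results

The bound (4) and Theorem 5.1(a) agree up to absolute constants when
$$d\ge\alpha^{-1/2}\log^{3/2}(16/\alpha)+C\log^2\!\big(LF_0/(\alpha\varepsilon^2)\big).\tag{5}$$
In this regime, for $b\le\sigma^2/(72\varepsilon^2)$ and constant steps, we obtain:

| Sign rule | Extra memory | Worst-case calls |
|---|---|---|
| No momentum | none | may never succeed |
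| Heavy Ball | one scalar | $\Theta(dLF_0\sigma^4/(b\varepsilon^6))$ |
| Best difference rule | unlimited | $\Theta(dLF_0\sigma^4/(b\varepsilon^6))$ |
| Vector momentum | one vector | $O(dLF_0\sigma^2/\varepsilon^4)$ |

Chayti et al. proposed looking for new momentum schemes suited to function differences. Within this class, the scheme they set aside is already optimal. Their pessimism is justified in one respect: if $b$ can be chosen freely, no constant-step difference rule improves on the order of calls of their large-batch method.

## 6 Limitations, Future Work, and Conclusion

**Limitations.** We use Gaussian directions and ordinary sample smoothness, rather than $(L_0,L_1)$-smoothness. Theorem 4.2 controls the first stationary iterate, not the time-averaged gradient norm. Convergence holds in all dimensions, but optimality is proved only under (5).

**Future work.** It remains open whether the additive term in $\bar d$ is necessary, and whether Theorem 5.1(b) holds with the extra factor $LF_0/\varepsilon^2$.

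**Conclusion.** One scalar of momentum lets random search work with any batch size. Below $\sigma^2/\varepsilon^2$, the iteration count grows quadratically in $1/b$, and in high dimension difference rules cannot avoid this.

# Supplementary Materials

## A Preliminaries

By smoothness,
$$|D_t-\langle\nabla\hat f_t(x_t),s_t\rangle|\le\tfrac12L\eta\|s_t\|^2,\qquad\|\nabla f(x_0)\|^2\le2LF_0.\tag{6}$$
We also use two standard facts.

- A $d\times K$ standard Gaussian matrix has operator norm at most $\sqrt d+\sqrt K+u$, except with probability $e^{-u^2/2}$ (Davidson and Szarek, 2001). Likewise, $\mathbb P(\|s_t\|>\sqrt d+u)\le e^{-u^2/2}$.
- Square-integrable vector martingale differences $\phi_i$ satisfy $\mathbb E\|\sum_i\phi_i\|\le3\,\mathbb E\big(\sum_i\mathbb E[\|\phi_i\|^2\mid\mathcal F_i]\big)^{1/2}$ (Lenglart, 1977).

The next two lemmas are self-normalized bounds, proved by a standard doubling argument. In both, $(\mathcal H_i)_{i\ge0}$ is a filtration.

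**Lemma A.1.** Let $a_i\ge0$ be $\mathcal H_i$-measurable and $\phi_i$ be $\mathcal H_{i+1}$-measurable. Suppose $\mathbb E[e^{\mu\phi_i}\mid\mathcal H_i]\le e^{\mu^2a_i^2/2}$ for every $\mathcal H_i$-measurable $\mu\ge0$ with $\mu a_i\le1$. Then for $\lambda>0$, with probability at least $1-2Ne^{-\lambda/4}$,
$$\sum_{i<t}\phi_i\le\lambda\Big(\sum_{i<t}a_i^2\Big)^{1/2}\qquad\text{for all }t\le N.$$

*Proof.* Put $B_j=\sum_{i\le j}a_i^2$. Terms with $B_j=0$ are almost surely nonpositive. For each $j<N$ with $B_j>0$, start the exponential supermartingale at $j$ with $\mu=1/(2\sqrt{B_j})$, and run it while $B_t\le4B_j$, a predictable condition. By the maximal inequality, except with probability $e^{1/2-\lambda/4}$,
$$\sum_{i=j}^t\phi_i\le\tfrac\lambda2\sqrt{B_j}\qquad\text{whenever }t\ge j\text{ and }B_t\le4B_j.$$
Take a union bound over $j$. Split time into epochs, starting a new one whenever $B$ exceeds four times its value at the start of the current epoch. The bounds for successive epochs at least double, so their sum is at most twice the last. ∎

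**Lemma A.2.** Let $n_i\in\mathbb R^\ell$ be $\mathcal H_{i+1}$-measurable, with conditional law $N(0,I-p_ip_i^\top)$ given $\mathcal H_i$, where $\|p_i\|\le1$. Let $a_i\in\mathbb R$ be $\mathcal H_i$-measurable. With probability at least $1-CNe^{-c\sqrt\ell}$,
$$\Big\|\sum_{i<t}a_in_i\Big\|^2\ge\frac\ell4\sum_{i<t}a_i^2\qquad\text{for all }t\le N.$$

*Proof.* Write $Y_t=\sum_{i<t}a_in_i$, $V_t=\sum_{i<t}a_i^2$ and $Y_t^*=\max_{i\le t}\|Y_i\|$. Then
$$\|Y_t\|^2=\sum_{i<t}a_i^2\|n_i\|^2+2\sum_{i<t}a_i\langle Y_i,n_i\rangle.$$
Chi-square concentration gives $\ell/2\le\|n_i\|^2\le2\ell$ for all $i<N$, except with probability $CNe^{-c\ell}$. Apply Lemma A.1 to the last sum and its negative, with weights $|a_i|\|Y_i\|$ and $\lambda=\sqrt\ell/16$. The cross term is then at most $2\lambda Y_t^*\sqrt{V_t}$ in absolute value.

Hence $(Y_t^*)^2\le2\ell V_t+2\lambda Y_t^*\sqrt{V_t}$, which gives $Y_t^*\le2\sqrt{\ell V_t}$. Substituting back, $\|Y_t\|^2\ge\ell V_t/2-\ell V_t/4$. ∎

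## B Analysis of Heavy Ball

### B.1 Proof of Lemma 3.1

Let $W=\sum_{k\ge1}\rho^{2k}\|g_k\|^2$. Given all the $g_k$, we have $Z\sim N(0,W)$. Also,
$$\mathbb EW\le(G^2+\nu^2)/\beta\le G^2/(8\beta^2).\tag{7}$$

**The density is bounded.** Let $p=\mathbb P(\|g_0\|\ge G/4)$. Splitting $\mathbb Eg_0$ over this event and its complement gives $G\le G/4+pG+\nu\sqrt p$. This is impossible if $p\le\beta$, so $1-p<\rho$. Considering the first $k\ge1$ with $\|g_k\|\ge G/4$, we get
$$\mathbb EW^{-1/2}\le\frac4G\sum_{k\ge1}p(1-p)^{k-1}\rho^{-k}<\infty.$$
Thus $Z$ has a density with maximum $h=\mathbb E(2\pi W)^{-1/2}<\infty$. Jensen's inequality and (7) give $h\ge\beta/G$ and $\mathbb E|Z|\le G/\beta$.

**The identity.** Gaussian regression gives
$$\mathbb E[\operatorname{sign}(X_0+Z)\tilde s_0\mid(g_k)_k]=\sqrt{2/\pi}\;\frac{g_0}{\sqrt{W+\|g_0\|^2}}.$$
Define $w(g)=h^{-1}\mathbb E\big(2\pi(W+\|g\|^2)\big)^{-1/2}\in(0,1]$. Since $g_0$ and $W$ are independent, the first part of (2) follows. Shifting the index in the series shows that
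$$W+\|g_0\|^2\overset{\text{law}}=W/\rho^2.\tag{8}$$
Therefore $\mathbb Ew(g_0)=\rho$.

**The drift.** We have $\mathbb E[w(g_0)g_0]-\rho\bar g=-\mathbb E[(1-w(g_0))(g_0-\bar g)]$. Its norm is at most $\nu\sqrt\beta\le G/4$, because $\mathbb E(1-w)^2\le\mathbb E(1-w)=\beta$. So the first quantity in (3) is at least $2h(\rho-1/4)G^2\ge hG^2$.

**Sign changes.** Given the $g_k$, the probability of $|Z|\le|X_0|$ is
$$\frac2\pi\arctan\frac{\|g_0\|}{\sqrt W}\le\frac{\|g_0\|}{\sqrt{W+\|g_0\|^2}}.$$
We bound its square by a logarithm, as in analyses of Adam (Défossez et al., 2022). The variable $\log W$ is integrable by the moment bounds above, so (8) gives
$$\mathbb E\frac{\|g_0\|^2}{W+\|g_0\|^2}\le\mathbb E\log\frac{W+\|g_0\|^2}W=2\log\frac1\rho\le4\beta.$$
Jensen's inequality finishes the proof. ∎

### B.2 Proof of Theorem 4.2

Write $G_t=\|\nabla f(x_t)\|$, $\Lambda=\log(1/\beta)$ and $K=\lceil10\Lambda/\beta\rceil$, so that $\rho^K\le\beta^{10}$. Let $R=\eta(\sqrt{dK}+2K)$. Since $1\le\Lambda\le1/\beta$, we have $d+\Lambda^2\le\bar d$. The step-size condition therefore implies
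$$LR\sqrt{\Lambda/\beta}+\frac{L\eta(d+\Lambda)}\beta+L\eta K\sqrt d\le Cc_0\varepsilon.\tag{9}$$
We take $c_0$ sufficiently small throughout.

**Lemma B.1 (Delayed descent).** On $\{G_t>\varepsilon\}$,
$$\mathbb E[f(x_{t+K+1})-f(x_{t+K})\mid\mathcal F_t]\le-\tfrac13\eta\beta G_t+\eta\beta^8|m_{t-1}|.$$

*Proof.* Condition on $\mathcal F_t$. Put $n=t+K$, $\bar g=\nabla f(x_t)$, $G=G_t$ and $v=\nabla f(x_n)-\bar g$. Since $s_n$ is independent of $v$, (9) gives
$$\mathbb E\langle v,s_n\rangle^2=\mathbb E\|v\|^2\le L^2\eta^2K^2d\le G^2.\tag{10}$$
We will bound $J=\mathbb E[\theta_n\langle\nabla f(x_n),s_n\rangle]$ from below. Assume first that $\rho^K|m_{t-1}|\le G/64$.

**Coupling.** For $0\le k\le K$, set $g_k=\nabla\hat f_{n-k}(x_t)$ and $\tilde s_k=s_{n-k}$. For $k>K$, use independent copies. Lemma 3.1 applies with $\nu=\sigma/\sqrt b$. In its notation,
$$\rho m_{n-1}-Z=\rho^{K+1}m_{t-1}-\sum_{k>K}\rho^kX_k+\sum_{k=1}^K\rho^k(D_{n-k}-X_k).\tag{11}$$
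Define
$$I_i=\mathbf 1\{\|x_i-x_t\|\le R\},\qquad U_i=I_i\langle\nabla\hat f_i(x_i)-\nabla\hat f_i(x_t),s_i\rangle.$$
Each of the following four statements fails with probability at most $\beta^6$.

1. $|\sum_{k>K}\rho^kX_k|\le G/64$. This is Markov's inequality, since the mean absolute value is $\rho^K\mathbb E|Z|\le\beta^9G$.
2. $I_i=1$ for all $t\le i\le n$. Except with probability $e^{-K/2}$, the matrix $[s_t,\dots,s_{n-1}]$ has norm at most $\sqrt d+2\sqrt K$. Then every signed partial sum of its columns has norm at most $R/\eta$, however the signs were chosen.
3. $\|s_i\|\le\sqrt d+5\sqrt\Lambda$ for all $t\le i\le n$. Use a union bound and $K+1\le\beta^{-3}$.
4. $|\sum_{k=1}^K\rho^kU_{n-k}|\le4LR\sqrt{\Lambda/\beta}$, and both $|U_n|$ and $I_n|\langle v,s_n\rangle|$ are at most $4LR\sqrt\Lambda$. Given the past and the current batch, each $U_i$ and $I_n\langle v,s_n\rangle$ is a centered Gaussian of variance at most $L^2R^2$. By the sub-Gaussian martingale bound, each of the three inequalities fails with probability at most $2\beta^8$.

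Let $\mathcal E$ be the intersection of these events, so $\mathbb P(\mathcal E^c)\le4\beta^6$. By (6), (9) and (11), on $\mathcal E$,
$$|\rho m_{n-1}-Z|+|D_n-X_0|\le\frac G{16},\qquad|\langle v,s_n\rangle|\le\frac{\sqrt\beta\,G}{20}.\tag{12}$$

**Comparing the drifts.** Let $\tilde\theta=\operatorname{sign}(X_0+Z)$. Since $\theta_{n-1}v$ is $\mathcal F_n$-measurable, $\mathbb E[\theta_{n-1}\langle v,s_n\rangle]=0$. Hence
$$J=\mathbb E[\tilde\theta\langle\bar g,s_n\rangle]+\mathbb E[(\theta_n-\tilde\theta)\langle\bar g,s_n\rangle]+\mathbb E[(\theta_n-\theta_{n-1})\langle v,s_n\rangle].$$
The first term is at least $hG^2$ by (3). By Cauchy–Schwarz and (10), the event $\mathcal E^c$ contributes at most $8\beta^3G$ in absolute value to the other two together.

On $\mathcal E$, the inequality $\theta_n\ne\tilde\theta$ implies $|X_0+Z|\le G/16$. Given $(g_0,s_n)$, the latter event has probability at most $hG/8$. So $\mathcal E$ contributes at most $hG^2/4$ in absolute value to the second term.

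For the third term, $\theta_n\ne\theta_{n-1}$ implies $\rho|m_{n-1}|\le|D_n|$. On $\mathcal E$ this gives $|Z|\le|X_0|+G/16$, an event of probability at most $2\sqrt\beta+hG/8$. Using (12) and $\beta\le hG$, the contribution of $\mathcal E$ is at most
$$\frac{\sqrt\beta\,G}{10}\Big(2\sqrt\beta+\frac{hG}8\Big)\le\frac{hG^2}4.$$
Altogether, $J\ge hG^2/2-8\beta^3G\ge\frac25\beta G$.

**Large initial momentum.** If $\rho^K|m_{t-1}|>G/64$, then (10) gives
$$J\ge-2G\ge\tfrac25\beta G-192\rho^K|m_{t-1}|.$$
In both cases, $J\ge\frac25\beta G-\beta^8|m_{t-1}|$. By smoothness the expected increment of $f$ is at most $-\eta J+L\eta^2d/2$, and $L\eta d/2\le\beta G/15$. ∎

*Proof of Theorem 4.2.* Let $S_N=\sum_{t<N}\mathbb E[G_t\mathbf 1\{t<\tau\}]$, which is finite. On $\{i<\tau\}$, (6) gives
$$\mathbb E[|D_i|\mid\mathcal F_i]\le G_i+\sigma/\sqrt b+L\eta d/2\le G_i/\beta.$$
Unrolling the momentum therefore yields $\sum_{t<N}\mathbb E[|m_{t-1}|\mathbf 1\{t<\tau\}]\le S_N/\beta^2$.

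Multiply Lemma B.1 by the $\mathcal F_t$-measurable indicator $\mathbf 1\{t<\tau\}$ and sum over $t<N$. The increments telescope to $f(x_{K+\min(\tau,N)})-f(x_K)$, so
$$\tfrac14\eta\beta S_N\le\eta\big(\tfrac13\beta-\beta^6\big)S_N\le\mathbb Ef(x_K)-\inf f.$$
By smoothness, (6) and (9), the right side is at most
$$2F_0+L\,\mathbb E\|x_K-x_0\|^2\le2F_0+\varepsilon^2/L\le4F_0.$$
Finally, $S_N\ge\varepsilon\,\mathbb E\min(\tau,N)$. Let $N\to\infty$. ∎

### B.3 Returning a point

Let $T=\lceil160F_0/(\eta\beta\varepsilon)\rceil$ and $H=\lceil1/\beta\rceil$. At every multiple of $H$ up to $T+H$, compute $\lceil C\log(2T)\rceil$ independent differences $D$ at the current iterate. Each uses a fresh direction and $bH$ fresh samples, which can be accumulated one at a time. Stop if at least half satisfy $|D|\le5\varepsilon$. These tests do not affect the updates, and the total number of calls is $O(bT\log T)$.

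Here $D=\langle\nabla f(x),s\rangle+e$ with $\mathbb E|e|\le\varepsilon/2$. There are two cases to separate.

- If $\|\nabla f(x)\|\le2\varepsilon$, Markov's inequality gives $\mathbb P(|D|>5\varepsilon)\le0.42$.
- If $\|\nabla f(x)\|>30\varepsilon$, then $\mathbb P(|D|\le5\varepsilon)\le0.1+\mathbb P(|N(0,1)|\le1/3)\le0.37$.

By Hoeffding's inequality, with probability at least $0.9$ all tests accept points of the first kind and reject points of the second.

Also $\mathbb P(\tau>T)\le0.1$. Between $\tau$ and the next test, the gradient changes in expected norm by at most $L\eta H\sqrt d\le\varepsilon/10$. So that test is at a $2\varepsilon$-stationary point with probability at least $0.9$. A union bound gives success probability at least $0.7$.

## C Analysis of the Lower Bounds

We use the Bernoulli noise familiar from Arjevani et al. (2023). Treating large steps with a quadratic and small steps with a ramp also appears in lower bounds for signSGD (Tao et al., 2026). Here the construction must defeat every difference rule at once.

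Set $q=18\varepsilon^2/\sigma^2$ if $\alpha\le1/72$, and $q=1$ otherwise. Let $\xi=1/q$ with probability $q$, and $\xi=0$ otherwise. All problems start at $x_0=0$ and have the form
$$f_\xi(x)=f(x)+(1-\xi)\langle v,x\rangle,\qquad\|v\|^2\le18\varepsilon^2,$$
with $f$ convex and $L$-smooth. They satisfy Assumptions 1 and 2.

Let $\bar\xi_t$ be the batch mean and $Q=\min\{1,bq\}$. Then $\mathbb P(\bar\xi_t>0)\le Q\le72\alpha$. If $q=1$, then $\bar\xi_t=1$. Otherwise $Q\le1/4$, and $\bar\xi_t$ is either $0$ or at least $4$.

Write $r=\varepsilon/L$, and let $u$ be the first coordinate of $x$. Define the ramp
$$f^R(x)=-2\varepsilon u+\tfrac L2(u-2R)_+^2.$$
Its initial gap is $4\varepsilon R+2\varepsilon^2/L$, and its gradient has norm $2\varepsilon$ wherever $u\le2R$.

### C.1 Proof of Proposition 4.1

Take $f=f^0$ and $v=3\varepsilon e_1$. When $\bar\xi_t=0$, the batch function is strictly increasing in $u$, so $u_{t+1}-u_t=-\eta|s_t^u|$. Otherwise the increment is at most $\eta|s_t^u|$.

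Since $Q\le1/4$, $u_t$ is dominated by a random walk with i.i.d. increments of negative mean. With positive probability that walk never exceeds $0$, and then $\tau=\infty$. ∎

### C.2 Proof of Theorem 5.1

We may assume that $d$ exceeds a large absolute constant. Otherwise both claims follow from $\tau\ge1$ on $f^0$, after decreasing $c$.

**The quadratic.** Let $\ell=\lfloor(d-2)/2\rfloor$ and write $x=(u,o,y,z)$ with $u,o\in\mathbb R$ and $y,z\in\mathbb R^\ell$. One further coordinate is unused if $d$ is odd. Take
$$f(x)=\tfrac L2(u^2+\|y\|^2)+\tfrac L4\|z\|^2-3\varepsilon u,\qquad v=3\varepsilon(e_1+e_2).$$
The gap is $9\varepsilon^2/(2L)\le F_0$. Every $\varepsilon$-stationary point satisfies
$$u\ge2r,\qquad\|y\|\le r,\qquad\|z\|\le2r.\tag{13}$$
The batch gradient is
$$g_t=\big(Lu_t-3\varepsilon\bar\xi_t,\ 3\varepsilon(1-\bar\xi_t),\ Ly_t,\ Lz_t/2\big),$$
and $D_t=\langle g_t,s_t\rangle$ exactly. For $t<\tau$,
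$$\|g_t\|\ge\max\{\varepsilon,\ \varepsilon\bar\xi_t,\ L\|y_t\|\}.\tag{14}$$
The first two bounds follow from the second coordinate if $q<1$, and from $g_t=\nabla f(x_t)$ if $q=1$.

**What the rule controls.** Allow $\mathcal F_t$-measurable step sizes $\eta_t$. For $t<\tau$, decompose $s_t=\zeta_tg_t/\|g_t\|+s_t^\perp$. Given $\mathcal F_t$ and the batch, $\zeta_t$ is standard normal and independent of $s_t^\perp$.

Let $\mathcal H_t$ be generated by $\mathcal F_t$, the batch and $\zeta_t$. For a difference rule, $\theta_t$ is $\mathcal H_t$-measurable. Hence $n_t=-\theta_ts_t^\perp$ has conditional law $N(0,I-g_tg_t^\top/\|g_t\|^2)$ given $\mathcal H_t$. With $\kappa_t=-L\eta_t\theta_t\zeta_t/\|g_t\|$, the update becomes
$$\begin{aligned}
u_{t+1}&=(1+\kappa_t)u_t+\eta_tn_t^u-3r\bar\xi_t\kappa_t,\\
y_{t+1}&=(1+\kappa_t)y_t+\eta_tn_t^y,\\
z_{t+1}&=(1+\kappa_t/2)z_t+\eta_tn_t^z.
\end{aligned}$$
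Put $\chi_t=|\zeta_t|\mathbf 1\{\bar\xi_t>0\}$. By (14),
$$|3r\bar\xi_t\kappa_t|\le3\eta_t\chi_t,\qquad|\kappa_t|\le\frac{\eta_t|\zeta_t|}{\max\{r,\|y_t\|\}}.\tag{15}$$
Since $|\kappa_t|$ has no atoms, the multipliers $1+\kappa_t$ and $1+\kappa_t/2$ are almost surely nonzero. Define
$$P_t=\prod_{j<t}(1+\kappa_j),\qquad a_i=\frac{\eta_i}{|P_{i+1}|},\qquad V_t=\sum_{i<t}a_i^2,\qquad\lambda=\frac{\sqrt\ell}{32}.$$
Call $i$ *regular* if $2\lambda\eta_i\le\|y_i\|$. Let $\tilde a_i=\eta_i/|P_i|$ for regular $i$, and $\tilde a_i=0$ otherwise. Then $a_i$ is $\mathcal H_i$-measurable and $\tilde a_i$ is $\mathcal F_i$-measurable.

**A likely event.** With probability at least $1-CNe^{-c\sqrt d}$, the following hold for all $t\le\min(N,\tau)$:
$$\max_{i<t}|\zeta_i|\le\lambda,\qquad\Big|\sum_{i<t}\frac{\eta_in_i^u}{P_{i+1}}\Big|\le\lambda\sqrt{V_t},\tag{16}$$
$$\|y_t\|^2\ge\frac\ell4P_t^2V_t,\qquad\|z_t\|^2\ge\frac\ell4\sum_{i<t}\eta_i^2\prod_{i<j<t}(1+\kappa_j/2)^2,\tag{17}$$
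$$\sum_{i<t}\tilde a_i\chi_i\le3Q\sum_{i<t}\tilde a_i+\lambda\Big(\sum_{i<t}\tilde a_i^2\Big)^{1/2}.\tag{18}$$
To see this, set all weights to zero from time $\tau$ on. Statement (16) follows from Gaussian tails and Lemma A.1. Statement (17) is Lemma A.2 applied to $y_t/P_t=\sum_{i<t}\eta_in_i^y/P_{i+1}$ and to the analogous sum for $z_t$.

For (18), note that $\mathbb E[e^{\chi_i}\mid\mathcal F_i]\le1+3Q$. By Jensen's inequality, $\mathbb E[e^{\mu\tilde a_i(\chi_i-3Q)}\mid\mathcal F_i]\le1$ whenever $0\le\mu\tilde a_i\le1$. So Lemma A.1 applies with the filtration $(\mathcal F_i)$.

Choose $N=\lfloor ce^{c\sqrt d}\rfloor$ so that this event has probability at least $1/2$, and work on it.

**Bounding the progress.** For regular $i$, (15) gives $|\kappa_i|\le1/2$, so $a_i/2\le\tilde a_i\le3a_i/2$. By (18), the regular indices contribute at most $9Q\sum_{i<t}a_i+3\lambda\sqrt{V_t}$ to $\sum_{i<t}a_i\chi_i$.

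For irregular $i\ge1$, we have $|1+\kappa_i|\le3\lambda\eta_i/\|y_i\|$. By (17),
$$a_i\ge\frac{\|y_i\|}{3\lambda|P_i|}\ge2\sqrt{V_i}.$$
Thus each irregular weight is at least twice every earlier weight. The irregular weights sum to at most $2\sqrt{V_t}$ and contribute at most $2\lambda\sqrt{V_t}$.

Put $\pi_i=|P_t/P_{i+1}|$. Solving the recursion for $u_t$ and using (15)–(17),
$$|u_t|\le|P_t|\Big(16\lambda\sqrt{V_t}+27Q\sum_{i<t}a_i\Big)\le\|y_t\|+27Q\sum_{i<t}\eta_i\pi_i.$$
If $\tau\le N$, take $t=\tau$. Then (13) and (17) give
$$\sum_{i<\tau}\eta_i\pi_i\ge\frac r{27Q},\qquad\sum_{i<\tau}\eta_i^2\pi_i^2\le\frac{4r^2}\ell.\tag{19}$$
By Cauchy–Schwarz, $\tau\ge\ell/(54Q)^2$. This proves (b).

**Large constant steps.** Let $\eta_i\equiv\eta$, and again suppose $\tau\le N$. Since $\pi_{\tau-1}=1$, (19) gives $\eta\le2r/\sqrt\ell$. By (15), every $|\kappa_j|\le1/16$, so $(1+\kappa_j/2)^2\ge1+\kappa_j>0$. Now (13), (17) and (19) give
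$$4r^2\ge\|z_\tau\|^2\ge\frac\ell4\eta^2\sum_{i<\tau}\pi_i\ge\frac{\ell\eta r}{108Q}.$$
Consequently, if $\eta>432Qr/\ell$, then $\tau>N$ with probability at least $1/2$.

**Small constant steps.** Suppose $\eta\le432Qr/\ell$. Use the ramp $f^R$ with $R=F_0/(8\varepsilon)$ and $v=2\varepsilon e_1$. Its gap is at most $F_0$. Since $R\ge5r/8$ and $\ell$ is large, $\eta/R\le Q/2$.

Suppose $u_t<R$. On the event $\{\bar\xi_t=0,\ \eta|s_t^u|\le R\}$ we have $D_t=0$, so $\theta_t$ equals a sign that does not depend on $s_t$. This event is symmetric in $s_t$ and therefore contributes nothing to the mean step. Hence
$$\mathbb E[u_{t+1}-u_t\mid\mathcal F_t]\le\eta\big(Q+\mathbb E[|s_t^u|\mathbf 1\{\eta|s_t^u|>R\}]\big)\le\eta(Q+\eta/R)\le2Q\eta.$$
Each increment has conditional variance at most $\eta^2$.

Stop the process when $u_t\ge R$. For this to happen within $N'=\lfloor R/(4Q\eta)\rfloor$ steps, its martingale part must reach $R/2$. By Kolmogorov's inequality, this has probability at most $4N'\eta^2/R^2\le\eta/(QR)\le1/2$. So with probability at least $1/2$,
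$$\tau\ge\frac R{4Q\eta}\ge\frac{\ell R}{1728\,Q^2r}\ge c\,\frac{dLF_0}{\alpha^2\varepsilon^2}.$$
This proves (a). ∎

## D Vector Momentum: Proof of Proposition 5.2

Put $G_t=\|\nabla f(x_t)\|$ and $e_t=a_t-\nabla f(x_t)$. We have $\mathbb E[\theta_ts_t\mid\mathcal F_t]=\sqrt{2/\pi}\,a_t/\|a_t\|$, read as zero when $a_t=0$. Smoothness gives
$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\sqrt{2/\pi}\,\eta\,\mathbb E[G_t-2\|e_t\|]+L\eta^2d/2.\tag{20}$$

Each $\theta_is_i$ has conditional mean of norm at most $1$ and second moment $d$. Thus $\mathbb E\|x_t-x_{t-k}\|^2\le2\eta^2(k^2+dk)$. With $\omega_i=\gamma(1-\gamma)^{t-1-i}$ and $d\le1/\gamma$, this yields
$$L\Big(\sum_{i<t}\omega_i\,\mathbb E\|x_t-x_i\|^2\Big)^{1/2}+L(1-\gamma)^t\,\mathbb E\|x_t-x_0\|\le CL\eta/\gamma=Cc_1\varepsilon.\tag{21}$$

Let $\mu_i=\mathbb E[D_is_i\mid\mathcal F_i]$. Gaussian integration by parts gives $\mu_i=\mathbb E_s\nabla f(x_i+\eta s)$, so $\|\mu_i-\nabla f(x_i)\|\le L\eta\sqrt d$. By (6), $L\eta d\le\varepsilon$ and $\sigma^2/b\le\varepsilon^2/\alpha$,
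$$\mathbb E[\|D_is_i\|^2\mid\mathcal F_i]\le Cd\,(G_i^2+\varepsilon^2/\alpha).$$
Now decompose
$$e_t=\sum_{i<t}\omega_i(D_is_i-\mu_i)+\sum_{i<t}\omega_i(\mu_i-\nabla f(x_t))-(1-\gamma)^t\nabla f(x_t).$$
Apply Lenglart's inequality to the first sum, using $\omega_i\le\gamma$, $G_i\le G_t+L\|x_t-x_i\|$ and (21). Its expected norm is at most $C\sqrt{\gamma d}\,(\mathbb EG_t+\varepsilon/\sqrt\alpha)$. Bounding the other two terms by (21),
$$\mathbb E\|e_t\|\le C\sqrt{c_1}\,(\mathbb EG_t+\varepsilon)+(1-\gamma)^tG_0.$$
For small $c_1$, summing (20) gives
$$\frac1T\sum_{t<T}\mathbb EG_t\le\frac\varepsilon2+\frac CT\Big(\frac{F_0}\eta+\frac{G_0}\gamma\Big).$$
Since $G_0\le\sqrt{2LF_0}\le LF_0/\varepsilon$, the claim follows. ∎
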